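# ESTIMATING A BIVARIATE TAIL OVER ALL MONOTONE FAILURE REGIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under joint regular variation, the limit law of joint threshold exceedances is described by an angular law $\nu$ on the real line. We ask for which $\nu$ counting exceedances estimates the probabilities of all monotone failure regions at the rate $k^{-1/2}$. For a sample of size $k$ from the limit law, we evaluate the expected uniform error, up to universal constants, by a potential of Wolff type. If $\nu$ has compact support, the rate $k^{-1/2}$ and the functional central limit theorem hold if and only if
$$\int_{\mathbb R}\Big(\sum_{j\ge0}\big(2^j\nu[x-2^{-j},x+2^{-j}]\big)^{2/3}\Big)^{3/4}dx<\infty .$$
In general, this integral must be bounded over the images of $\nu$ under monotone contractions into $[0,1]$. The rates carry over to heavy-tailed data when the bias is $O(k^{-1/2})$. Under that condition, and with $\sqrt k$-consistent marginal parameters, Peaks-Over-Threshold estimators attain $k^{-1/2}$ for every $\nu$ with finite mean, known or unknown.

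**Key words:** Donsker class, failure region, Peaks-Over-Threshold method, tail dependence copula, Wolff potential.

## 1 Introduction

The bivariate POT (Peaks-Over-Threshold) method replaces the law of the joint excesses by its limit and fits the parameters of that limit. Di Bernardino, Maume-Deschamps and Prieur (*Estimating bivariate tail*, DMP below) build such an estimator from a theorem of Juri and Wüthrich (2003). They prove that its absolute error tends to zero uniformly over quadrants.

Quadrants are easy for the empirical measure too: with $k$ exceedances, its error over them is $O_P(k^{-1/2})$ under every law. However, the proof in DMP invokes a theorem of Blum, with an assumption of absolute continuity, and that theorem concerns a much larger class of sets.

**Definition 1** *[Monotone failure regions]* Let $\mathcal U$ be the class of closed sets $A\subset[0,\infty)^2$ such that $z\in A$ and $z'\ge z$ (coordinatewise) imply $z'\in A$. We write $\|P-P'\|=\sup_{A\in\mathcal U}|P(A)-P'(A)|$.

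This distance is unchanged by increasing homeomorphisms of the two coordinates. Let $\hat\mu_k$ be the empirical measure of $k$ independent observations from a law $\mu$.

**Theorem A** (Blum (1955)) *If $\mu$ is absolutely continuous, then $\|\hat\mu_k-\mu\|\to0$ almost surely.*

Some assumption is needed, as a continuous law on a decreasing curve shows; see DeHardt (1970) and Wright (1981). For the uniform law, Dudley (1982) proved that the central limit theorem over $\mathcal U$ fails. The exact rate was found in the equivalent language of up-right matchings.

**Theorem B** (Shor (1986), Rhee and Talagrand (1988), Leighton and Shor (1989)) *If $\mu$ is uniform on $[0,1]^2$, then $\mathbb E\|\hat\mu_k-\mu\|$ is of order $k^{-1/2}(\log k)^{3/4}$.*

The limit laws in DMP need not be absolutely continuous. This raises the question studied here. *For which tail dependence structures does counting keep the rate $k^{-1/2}$ over Blum's class, and does POT restore that rate when counting loses it?*

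We answer the first part with a two-sided formula for the error (Theorem 3) and an integral test (Theorem 4). The answer is not simply "for the singular ones": the boundary runs through the singular angular laws of dimension one (Section 6.2). The answer to the second part is yes, under the conditions of Theorem 6.

General theory characterizes Donsker classes of sets through the Gaussian limit process and a combinatorial condition (Giné and Zinn (1984), Talagrand (1988)). It leaves the Gaussian supremum to be evaluated, which is the main difficulty here. Entropy bounds leave a logarithmic gap, because $\mathcal U$ is a borderline class (Han (2021), Remark 2.4). The sharp results that we know concern spatially homogeneous noise; besides Theorem B, see Coffman and Shor (1991) and Otto, Palmieri and Wagner (2025). We know of no earlier integral test covering singular laws. In extreme value theory, Drees and de Haan (2015) estimate the probability of a given remote failure set, assuming a continuous spectral density. Our problem is uniformity over all regions, in absolute error.

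Section 2 describes the limit law and Section 3 the estimators. The main results are stated in Section 4 and transferred to threshold exceedances in Section 5. Section 6 treats two examples. The longer proofs are in the Appendix.

**Remark 1**

- The symbols $\lesssim$ and $\asymp$ hide universal constants, unless we say otherwise. Lebesgue measure is $|\cdot|$. The restriction of $\nu$ to $B$ is $\nu_B$, and its image under $h$ is $h_\#\nu$.
- The classes over which we take expected suprema are pointwise separable, so these suprema are measurable.

## 2 On the limit law of joint exceedances

Let $(X,Y)$ have continuous margins $F_X,F_Y$ and survival copula $C^*$.

**Assumption (A).** The tails $1-F_X$ and $1-F_Y$ are regularly varying with indices $-1/\gamma_1<0$ and $-1/\gamma_2<0$. Moreover $C^*(s,s)>0$ for $s>0$, and
$$\lim_{s\to0}\frac{C^*(sx,sy)}{C^*(s,s)}=G(x,y),\qquad x,y\in[0,1],$$
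where $G$ is continuous and homogeneous of order $\theta>0$.

This covers the setting of the bivariate convergence theorems of DMP, where $G(x,y)=y^\theta g(x/y)$. We do not need the copula to be symmetric.

Let $Z=(Z_1,Z_2)$ have the law $\mu$ given by $\mathbb P[Z_1>z_1,Z_2>z_2]=G(e^{-z_1/\theta},e^{-z_2/\theta})$. By homogeneity,
$$\mathbb P[Z-(t,t)\in\cdot\,,\ \min Z>t]=e^{-t}\mu(\cdot),\qquad t\ge0. \tag{2.1}$$

**Definition 2** *[Angular law]* We use the coordinates $d=z_1-z_2$ and $v=e^{-\min(z_1,z_2)}$ on $[0,\infty)^2$. The angular law $\nu$ is the law of $D=Z_1-Z_2$.

By (2.1), in these coordinates
$$\mu=\nu\otimes\mathrm{Uniform}(0,1]. \tag{2.2}$$
This is the usual radial and angular decomposition (see Ramos and Ledford (2009)), on a logarithmic scale.

**Remark 2** Every probability law $\nu$ occurs under (A). Define $Z$ by (2.2), and take independent $R$ and $U$, with $\mathbb P[R>x]=x^{-1/3}$ for $x\ge1$ and $U$ uniform on $[0,1]$. Mix equally the laws of $(R,U)$, of $(U,R)$, and of $(e^{Z_1},e^{Z_2})$ given $|D|\le\min Z$. The last component has marginal tails $O(x^{-1/2})$ and supplies all joint exceedances. Hence (A) holds with $\gamma_1=\gamma_2=\theta=3$ and angular law $\nu$.

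As in DMP, we use deterministic thresholds $u$ and $u_Y=F_Y^{-1}(F_X(u))$. Let $P_u$ be the law of $(X-u,Y-u_Y)$ given $X>u$ and $Y>u_Y$. Put
$$q_i(z)=\sigma_i\int_0^ze^{\gamma_it}\,dt,\qquad \sigma_1=\gamma_1u,\quad\sigma_2=\gamma_2u_Y .$$
The map $q_i$ sends a standard exponential variable to a generalized Pareto one. The approximation of $P_u$ in Theorem 1 of DMP is
$$P_u^*=\text{law of }\big(q_1(Z_1/\theta),\,q_2(Z_2/\theta)\big). \tag{2.3}$$
Let $\mu_u$ be the image of $P_u$ under the standardization $(\theta q_1^{-1},\theta q_2^{-1})$. The bias is
$$b(u)=\|P_u-P_u^*\|=\|\mu_u-\mu\|.$$

**Proposition 1** *Under (A), $b(u)\to0$ as $u\to\infty$.*

*Proof:* With $s=1-F_X(u)$, the survival function of $\mu_u$ is
$$C^*\big(1-F_X(ue^{\gamma_1z_1/\theta}),\,1-F_Y(u_Ye^{\gamma_2z_2/\theta})\big)/C^*(s,s).$$
It converges to that of $\mu$ by (A). Given $\varepsilon>0$, for large $u$ we can therefore couple $\mu_u$ and $\mu$ within distance $\varepsilon$, outside an event of probability $\varepsilon$. For $A\in\mathcal U$, (2.1) then gives
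$$e^{-\varepsilon}\mu(A)-\varepsilon\le\mu_u(A)\le e^{\varepsilon}\mu(A)+\varepsilon.\qquad\square$$

**Lemma 2** *The nonempty sets of $\mathcal U$ are exactly the sets $A=\{v\le\phi_A(d)\}$, where $\phi_A:\mathbb R\to(0,1]$ is nonincreasing on $(-\infty,0]$, nondecreasing on $[0,\infty)$, and $\log\phi_A$ is 1-Lipschitz.*

*Proof:* With $t=-\log v$, the point with coordinates $(d,v)$ is $(t+d^+,t+d^-)$. It increases with $t$, and with $|d|$ on each half-line. It is also dominated by the point with parameters $d'$ and $t+|d-d'|$. These facts give the properties of $\phi_A$. Conversely, raising one coordinate either increases $|d|$ at fixed $t$, or increases $t$ as fast as $d$ moves. Neither motion leaves $\{v\le\phi_A(d)\}$. $\square$

In particular $\phi_A$ is 1-Lipschitz. We set $\phi_\emptyset=0$.

## 3 Estimating the probabilities of failure regions

Among $n$ independent copies of $(X,Y)$, let $N$ exceed both thresholds, with excesses $(x_i,y_i)$. The counting estimator $\hat P$ of $P_u$ is their empirical measure. Let $\hat q_1,\hat q_2$ be defined like $q_1,q_2$, from positive estimators $\hat\gamma_i,\hat\sigma_i$.

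### 3.1 Case with known tail dependence

We define $\hat P^*$ by putting $\hat q_i$ in place of $q_i$ in (2.3). With maximum likelihood estimators, this is the fitted excess law used by DMP.

### 3.2 Case with unknown tail dependence

Put $\hat T_i=(\hat q_1^{-1}(x_i),\hat q_2^{-1}(y_i))$ and
$$\hat\theta=\frac{\log2}{\operatorname{median}_{i\le N}(\min\hat T_i)},\qquad \hat Z_i=\hat\theta\,\hat T_i,\qquad \hat\nu=\frac{\sum_i\hat V_i\,\delta_{\hat D_i}}{\sum_i\hat V_i},$$
where $(\hat D_i,\hat V_i)$ are the coordinates of $\hat Z_i$. We define $\tilde P^*$ by (2.2) and (2.3), using $\hat\nu$, $\hat\theta$ and $\hat q_i$. The weights $\hat V_i$ allow us to control its bias by $b(u)$ alone.

## 4 Convergence results for the limit law

In this section $\nu$ is any probability law on $\mathbb R$, and $\mu$ is given by (2.2).

**Definition 3** *[Potential]* For a finite measure $\eta$ on $\mathbb R$ and $1\le k\le\infty$, let $f_j(x)=2^j\eta[x-2^{-j},x+2^{-j}]$ and
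$$W_k\eta(x)=\sum_{j\ge0}f_j(x)^{2/3}\,\mathbf 1\{f_j(x)\ge4^j/k\},\qquad \Phi_k(\eta)=\int_{\mathbb R}(W_k\eta)^{3/4}\,dx .$$
Let $\mathcal H$ be the set of nondecreasing 1-Lipschitz maps from $\mathbb R$ to $[0,1]$, and put
$$\Phi_k^*(\eta)=\sup_{h\in\mathcal H}\Phi_k(h_\#\eta).$$
We omit the index when $k=\infty$.

The function $W\eta$ is a nonlinear potential of the type introduced by Hedberg and Wolff (1983). By monotone convergence, $\Phi_k\uparrow\Phi$ and $\Phi_k^*\uparrow\Phi^*$. Also $\Phi(a\eta)=\sqrt a\,\Phi(\eta)$. The term $j=0$ shows that $\Phi_k\ge1$ for probability laws on $[0,1]$.

**Theorem 3** *For every $\nu$ and every $k\ge1$,*
$$\mathbb E\|\hat\mu_k-\mu\|\asymp\frac{\Phi_k^*(\nu)}{\sqrt k}. \tag{4.1}$$
*If $\nu$ is carried by an interval of length $L\ge1$, and $h_0\in\mathcal H$ maps this interval affinely onto $[0,1]$, then*
$$\Phi_k(h_{0\#}\nu)\le\Phi_k^*(\nu)\lesssim L\,\Phi_k(h_{0\#}\nu). \tag{4.2}$$

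Thus, for compact support, the error is given by one explicit integral. Recall that $\mathcal U$ is $\mu$-Donsker if $\sqrt k(\hat\mu_k-\mu)$ converges in law in $\ell^\infty(\mathcal U)$ to a tight Gaussian process.

**Theorem 4** *The following are equivalent:*

1. *$\mathcal U$ is $\mu$-Donsker;*
2. *$\mathbb E\|\hat\mu_k-\mu\|=O(k^{-1/2})$;*
3. *$\Phi^*(\nu)<\infty$.*

*Integrability of $(W\nu)^{3/4}$ is sufficient for these properties, and local integrability is necessary. In particular, if $\nu$ has compact support, they hold if and only if $\int(W\nu)^{3/4}dx<\infty$.*

**Corollary 5** *Always $1\le\Phi_k^*(\nu)\lesssim(\log2k)^{3/4}$. If $\nu$ has a nonzero absolutely continuous part, then $\liminf_k\Phi_k^*(\nu)/(\log k)^{3/4}>0$. If $\nu$ is singular, this ratio tends to $0$.*

**Remark 3** When $\nu$ is the standard Laplace law, $Z_1$ and $Z_2$ are independent and we recover Theorem B. Our proofs do not use that theorem.

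## 5 Convergence results for threshold exceedances

Let $u=u_n\to\infty$, with $k_n=\mathbb EN\to\infty$. We consider the conditions
$$b(u_n)=O(k_n^{-1/2}), \tag{5.1}$$
$$\hat\gamma_i/\gamma_i-1=O_P(k_n^{-1/2}),\qquad\hat\sigma_i/\sigma_i-1=O_P(k_n^{-1/2}),\qquad i=1,2. \tag{5.2}$$
Each margin has at least $N$ exceedances. So (5.2) holds for maximum likelihood estimators under the conditions of Smith (1987), Theorem 3.2, which DMP assume.

**Theorem 6** *Assume (A), $u_n\to\infty$ and $k_n\to\infty$.*

*(a) Without any absolute continuity assumption, $\|\hat P-P_u\|\to0$ in probability.*

*(b) Assume (5.1). If $\Phi^*(\nu)<\infty$, then $\|\hat P-P_u\|=O_P(k_n^{-1/2})$. If $\Phi^*(\nu)=\infty$, then with probability tending to one*
$$\|\hat P-P_u\|\asymp\Phi_N^*(\nu)/\sqrt N,$$
*so that $\sqrt{k_n}\,\|\hat P-P_u\|\to\infty$ in probability.*

*(c) Assume (5.1), (5.2) and $\mathbb E|D|<\infty$. Whatever the value of $\Phi^*(\nu)$,*
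$$\|\hat P^*-P_u\|+\|\tilde P^*-P_u\|=O_P(k_n^{-1/2}).$$

## 6 Examples

### 6.1 Case with an absolutely continuous angular law

*Model:* We take the first model simulated by DMP, the survival Clayton copula with equal Burr margins. Then $\mathbb P[X>x,Y>y]=(1+x+y)^{-1}$, $\gamma_1=\gamma_2=\theta=1$ and $G(x,y)=2xy/(x+y)$. The angular law is symmetric, with $\mathbb P[D>z]=2(1+e^z)^{-2}$ for $z\ge0$.

*Threshold:* Their choice $u_n=n^{1/3}/3$ gives $k_n\asymp n^{2/3}$.

Put $\lambda=1+1/(2u)$. Comparing survival functions shows that $\mu_u$ is the law of the vector $Z'$ defined by $e^{Z_i'}-1=\lambda(e^{Z_i}-1)$. Since $Z_i\le Z_i'\le Z_i+\log\lambda$, (2.1) gives $b(u)\le1/(2u)$, and (5.1) holds. The marginal excesses are exactly generalized Pareto, with scale $1+u$, so maximum likelihood satisfies (5.2).

Over $\mathcal U$, both POT estimators therefore have error $O_P(n^{-1/3})$. Counting has error of exact order $n^{-1/3}(\log n)^{3/4}$.

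### 6.2 Case with a singular angular law

*Model:* Fix $a>0$. Let $\nu$ be the law of $\sum_{j\ge1}\beta_j2^{-j}$, where $\beta_j=0$ for $j\in\{\lceil2^{i/a}\rceil:i\ge1\}$ and the other digits are independent fair bits. This law is singular and has dimension one. It is symmetric about its mean, so a translate arises from a symmetric copula. With constants depending on $a$, as $k\to\infty$,
$$\sqrt k\;\mathbb E\|\hat\mu_k-\mu\|\asymp\begin{cases}(\log k)^{3/4-a/2},&a<3/2,\\ \log\log k,&a=3/2,\\ 1,&a>3/2.\end{cases}$$

To prove this, let $K_j$ be the union of the closed dyadic intervals of length $2^{-j}$ with positive mass, and let $K_j'$ be its closed $2^{-j}$-neighbourhood. Both sequences decrease, $|K_j|\asymp|K_j'|\asymp j^{-a}$, and
$$j^a\mathbf 1_{K_j}\lesssim f_j\lesssim j^a\mathbf 1_{K_j'}.$$
The truncation in $W_k\nu$ keeps the $j$-th term on $K_j$ if $4^j\le k$. It removes that term everywhere if $2^j>k$. With $\Sigma_j=\sum_{i\le j}i^{2a/3}$,
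$$\int\Big(\sum_{j=1}^mj^{2a/3}\mathbf 1_{K_j}\Big)^{3/4}dx=\sum_{j=1}^m|K_j|\big(\Sigma_j^{3/4}-\Sigma_{j-1}^{3/4}\big)\asymp\sum_{j=1}^mj^{-1/4-a/2},$$
and the same holds for $K_j'$. Theorem 3 with $L=1$ gives the claim.

## 7 Appendix: proofs and auxiliary results

Write $\mathbb G_k=\sqrt k(\hat\mu_k-\mu)$. For a function $\phi$ with values in $[0,1]$, $\mathbb G_k(\phi)$ denotes its value on the subgraph $\{v\le\phi(d)\}$.

Changing one observation changes a supremum of $|\mathbb G_k|$ over sets by at most $k^{-1/2}$. By the Efron–Stein inequality, **every such supremum has variance at most 1**.

For a finite measure $\Lambda$ on $\mathbb R$, let $\Pi$ be a Poisson process with intensity $\Lambda\otimes\mathrm{Uniform}(0,1]$, let $\tilde\Pi=\Pi-\mathbb E\Pi$, and put
$$Q(\Lambda)=\mathbb E\sup_{\phi\in\mathcal H}|\tilde\Pi(\phi)|.$$
The two central estimates are Propositions 7 and 8, proved among the auxiliary results.

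***Proof [Theorem 3]:*** Put $R_k=\sqrt k\,\mathbb E\|\hat\mu_k-\mu\|$ and $H_k(\nu)=\mathbb E\sup_{\mathcal H}|\mathbb G_k|$.

*Upper bound.* We choose the coordinate $h$ from the law of the maximizer, in the spirit of Fernique's use of that law for Gaussian processes.

Let $\hat\phi$ maximize $|\mathbb G_k|$ over a finite subset of $\mathcal H$, and put $h=\mathbb E\hat\phi\in\mathcal H$. If $\mathbb P[\hat\phi=\phi]=p>0$, the increments of $\phi$ are at most $1/p$ times those of $h$. Hence $\hat\phi=\hat\psi\circ h$, with $\hat\psi$ nondecreasing and Lipschitz on the interval $h(\mathbb R)$. On that interval $\mathbb E\hat\psi(x)=x$. Extend $\hat\psi$ to $[0,1]$ by continuity and by constants.

Proposition 7, applied to the sample $(h(D_i),V_i)$ with $L=1$, shows that $|\mathbb G_k(\hat\phi)|$ has a median $\lesssim\Phi_k(h_\#\nu)$. By the variance bound, its mean satisfies the same estimate. Letting the finite set increase, we obtain
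$$H_k(\nu)\lesssim\Phi_k^*(\nu). \tag{7.1}$$
If $\nu$ is carried by $[x_0,x_0+L]$, we may instead take $\hat\psi(x)=\hat\phi(x_0+Lx)$. This gives $H_k(\nu)\lesssim L\,\Phi_k(h_{0\#}\nu)$.

For $A\in\mathcal U$,
$$\mathbf 1_A=\mathbf 1\{v\le\phi_A(d^+)\}+\mathbf 1\{v\le\phi_A(-d^-)\}-\mathbf 1\{v\le\phi_A(0)\}. \tag{7.2}$$
By Lemma 2, $R_k\le2H_k(\nu)+H_k(\check\nu)$, where $\check\nu$ is the law of $-D$. Both $\Phi_k$ and $\Phi_k^*$ are invariant under reflection. Therefore $R_k\lesssim\Phi_k^*(\nu)$, and $R_k\lesssim L\,\Phi_k(h_{0\#}\nu)$ in the compact case.

*Lower bound.* The set $\{v\le1/2\}$ shows that $R_k\gtrsim1$. Take $\Lambda=k\nu$. Building $\Pi$ from a Poisson number of observations gives
$$\mathbb E\sup_{A\in\mathcal U}|\tilde\Pi(A)|\le\sqrt k\,(R_k+1).$$

Let $\nu_+$ and $\nu_-$ be the restrictions of $\nu$ to $[0,\infty)$ and $(-\infty,0)$. For $h\in\mathcal H$, the set $A_h=\{v\le(1+h(d^+))/2\}$ belongs to $\mathcal U$ by Lemma 2. The difference $A_h\setminus A_0$ is the union of
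$$\{d\ge0,\ 0<2v-1\le h(d)\}\quad\text{and}\quad\{d<0,\ 0<2v-1\le h(0)\}.$$
By Doob's inequality, the expected supremum of $|\tilde\Pi|$ over sets of the second kind is at most $2\sqrt k$. The change of variable $v\mapsto2v-1$ now yields $Q(k\nu_+/2)\lesssim\sqrt kR_k$.

The sets $\{v\le1-h(-d^-)/2\}$ and the map $v\mapsto2(1-v)$ give the same bound for $\nu_-$. They produce strict subgraphs, which have the same supremum.

By superposition, $Q$ is subadditive. Also $Q(h_\#\Lambda)\le Q(\Lambda)$ for $h\in\mathcal H$, because $\mathcal H$ is closed under composition. Proposition 8 therefore gives, for every $h\in\mathcal H$,
$$\sqrt k\,\Phi_k(h_\#\nu)\lesssim Q(k\nu)+\sqrt k\lesssim\sqrt kR_k .$$
This proves (4.1), and (4.2) follows. $\square$

*Localization.* Let $\mu(\Gamma)>0$, and let $\mathbb G_l^\Gamma$ be the empirical process of $\mu(\cdot\mid\Gamma)$. Conditioning on the number of observations in $\Gamma$ gives, for a class of subsets of $\Gamma$,
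$$\mathbb E\sup|\mathbb G_k|\le\sqrt{\mu(\Gamma)}\,\Big(1+\max_{l\le k}\mathbb E\sup|\mathbb G_l^\Gamma|\Big).$$
By (7.1), for Borel $B\subset\mathbb R$ with $\nu(B)>0$,
$$\mathbb E\sup_{\phi\in\mathcal H}|\mathbb G_k(\phi\mathbf 1_B)|\lesssim\sqrt{\nu(B)}\;\Phi_k^*\big(\nu_B/\nu(B)\big)\le\Phi^*(\nu_B). \tag{7.3}$$

Let $r=2^{-p}$, and let $W^{(p)}$ be the part $j\ge p$ of the series $W$. If $\eta'$ is the image of $\eta$ under an affine map of slope $1/r$, a change of variable gives
$$\int(W^{(p)}\eta)^{3/4}dx=\sqrt r\,\Phi(\eta'). \tag{7.4}$$
Suppose that $B$ lies in an interval of length $r$, and let $\Gamma=B\times(c,c+r]\subset\mathbb R\times(0,1]$. Dilate both coordinates by $1/r$ and apply the compact case of (7.1). This gives
$$\mathbb E\sup_{\phi\in\mathcal H}\big|\mathbb G_k(\Gamma\cap\{v\le\phi(d)\})\big|\lesssim\int(W^{(p)}\nu_B)^{3/4}dx. \tag{7.5}$$

***Proof [Theorem 4]:*** Theorem 3 shows that 2 and 3 are equivalent. Property 1 makes $\sup_{\mathcal U}|\mathbb G_k|$ tight, which implies 2 by the variance bound.

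Let $U$ range over the intervals $[i,i+1)$, $i\in\mathbb Z$. Taking $h$ to be a translation on $U$ gives $\Phi(\nu_U)\le\Phi^*(\nu)$. Since $W$ is subadditive, 3 implies local integrability of $(W\nu)^{3/4}$. Conversely, (7.5) with $p=0$ gives
$$H_k(\nu)\lesssim\sum_U\Phi(\nu_U)\le3\Phi(\nu),$$
and likewise for $\check\nu$. So integrability implies 2.

It remains to prove that 3 implies 1. Call $B$ *good* if, for each $\varepsilon>0$, there is a map $\pi$ from $\mathcal H$ to a finite set of $[0,1]$-valued Borel functions vanishing off $B$, such that
$$\limsup_k\ \mathbb E\sup_{\phi\in\mathcal H}|\mathbb G_k(\phi\mathbf 1_B)-\mathbb G_k(\pi\phi)|\le\varepsilon .$$
Finite disjoint unions of good sets are good. It suffices to prove that $\mathbb R$ is good. Indeed, the same then holds for $\check\nu$, and (7.2) gives property 1 by the finite partition criterion (van der Vaart and Wellner (1996), Theorems 1.5.4 and 1.5.6).

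*Step 1: the tails of $\nu$.* We claim that $\Phi^*(\nu_{[L,\infty)})\to0$ as $L\to\infty$. Otherwise, monotone convergence provides $c>0$, compact intervals $B_0<B_1<\cdots$ at mutual distances at least 1, and $h_i\in\mathcal H$ with $\Phi(h_{i\#}\nu_{B_i})>c$.

For $r=2^{-p}\le1/4$, there is $h\in\mathcal H$ equal to $r(3i+h_i)$ on $B_i$ for all $0\le i<1/(4r)$. By (7.4), each of the disjoint intervals $[r(3i-1),r(3i+2))$ contributes at least $c\sqrt r$ to $\Phi(h_\#\nu)$. Thus $\Phi^*(\nu)\ge c/(4\sqrt r)$ for all such $r$, which contradicts 3.

The left tail is treated in the same way. By (7.3), it is now enough to show that each $U$ is good.

*Step 2: reduction to a null set.* The measure $\nu_U$ is singular, because $W\nu_U=\infty$ almost everywhere on the set where its density is positive. Choose increasing compact null sets $K\subset U$ that exhaust its mass. Dominated convergence gives $\Phi(\nu_{U\setminus K})\to0$. By (7.5) with $p=0$, it is enough to show that each such $K$ is good.

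*Step 3: a compact null set.* Let $r=2^{-p}$. The number $m$ of dyadic intervals $J=[x_J,x_J+r)$ meeting $K$ is $o(1/r)$. Put $\pi\phi=r\lfloor\phi(x_J)/r\rfloor$ on $J\cap K$, and $\pi\phi=0$ off $K$. By monotonicity, $\pi$ takes at most $M=\binom{1/r+m}{m}=e^{o(1/r)}$ values.

Fix one value. The region between $\pi\phi$ and $\phi\mathbf 1_K$ has mass at most $2r$. Above each $J$, it lies in at most two fixed boxes of the kind in (7.5). Summing over $J$, the expected supremum over the $\phi$ with this value of $\pi\phi$ is
$$\lesssim\delta_p:=\int(W^{(p)}\nu_K)^{3/4}dx.$$
By Theorem E and a union bound over the $M$ values, the upper limit in the definition of a good set is $\lesssim\delta_p+\sqrt{r\log2M}$. Both terms tend to zero as $p\to\infty$. $\square$

***Proof [Corollary 5]:*** For a probability law on $[0,1]$, $f_j$ is supported in $[-1,2]$ and has integral 2. Only indices $j\le\log_2k$ contribute to $W_k$. By Jensen's inequality,
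$$\Phi_k\lesssim\Big(\sum_{j\le\log_2k}\int f_j^{2/3}\Big)^{3/4}\lesssim(\log2k)^{3/4}.$$

If that law is singular, then $f_j\to0$ almost everywhere. Uniform integrability gives $\int f_j^{2/3}\to0$, so $\Phi_k=o((\log k)^{3/4})$. For a general singular $\nu$, split $\mathbb R$ into finitely many unit intervals and a remainder of mass at most $\varepsilon$. Then (7.2), (7.3) and (4.2) give $\limsup R_k/(\log k)^{3/4}\lesssim\sqrt\varepsilon$.

If $\nu$ is not singular, choose $h\in\mathcal H$ so that $h_\#\nu$ is not singular. By Lebesgue's differentiation theorem, its functions $f_j$ exceed some $c>0$ for all large $j$, on a fixed set of positive measure. On that set $W_k(h_\#\nu)$ is eventually at least a positive multiple of $\log k$. $\square$

***Proof [Theorem 6]:*** We work on the standardized scale. Given $N$, the excesses become independent vectors $Z^{(i)}$ with law $\mu_u$. Also $N/k_n\to1$ in probability.

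*Parts (a) and (b).* Let $\alpha,\alpha'$ be laws on $[0,\infty)^2$ with $\|\alpha-\alpha'\|=b$. Coupling two samples by Theorem C gives
$$\mathbb E\sup_{\mathcal U}(\hat\alpha_k-\alpha)\le\mathbb E\sup_{\mathcal U}(\hat\alpha_k'-\alpha')+2b.$$
The reverse coupling gives the same bound for the opposite sign. Hence
$$\mathbb E\|\hat\alpha_k-\alpha\|\le2\,\mathbb E\|\hat\alpha_k'-\alpha'\|+4b.$$
Apply this to $\mu_u$ and $\mu$ in both orders, conditionally on $N$. Part (a) follows from Theorem 3, Corollary 5 and Proposition 1. Part (b) follows from Theorem 3 and the variance bound.

*Part (c), known dependence.* Let $\lambda=1+\varepsilon$ and $T=\min Z$. Then
$$Z\le\lambda Z\le(T'+D^+,T'+D^-),\qquad T'=\lambda T+\varepsilon|D|.$$
Given $D$, the survival functions of $T'$ and $T$ differ by at most $\varepsilon(1+|D|)$. Writing $\mathcal L$ for the law, and using the scale invariance of $\|\cdot\|$, we get
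$$\|\mathcal L(\lambda^{\pm1}Z)-\mu\|\le\varepsilon(1+\mathbb E|D|). \tag{7.6}$$

Take $\varepsilon=M/\sqrt{k_n}$. By (5.2), the four parameter ratios lie in $[1/\lambda,\lambda]$ with probability arbitrarily close to one, for large $M$ and $n$. On this event the integral formula for $q_i$ gives
$$q_i(z/\lambda)\le\hat q_i(z)\le q_i(\lambda z),\qquad z\ge0. \tag{7.7}$$
The standardized $\hat P^*$ therefore lies between $\mathcal L(Z/\lambda)$ and $\mathcal L(\lambda Z)$ on $\mathcal U$. Now apply (7.6) and (5.1).

*Part (c), unknown dependence.* Under $\mu_u$, the distribution function of $\min z$ is within $b(u)$ of the exponential one. Its sample median is thus $\log2+O_P(k_n^{-1/2})$, and (7.7) gives $\hat\theta/\theta=1+O_P(k_n^{-1/2})$.

Let $\tilde Z$ have the law $\tilde\mu$ associated with $\hat\nu$ by (2.2). After increasing $M$, we may assume that $Z^{(i)}/\lambda\le\hat Z_i\le\lambda Z^{(i)}$ for all $i$, and that the standardized $\tilde P^*$ lies between $\mathcal L(\tilde Z/\lambda)$ and $\mathcal L(\lambda\tilde Z)$. By (7.6) and scale invariance, it remains to bound $\|\tilde\mu-\mu\|$.

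Put $\chi_A=v(2-\phi_A(d))\in[0,2]$. This function is nonincreasing in each coordinate of $z$. Indeed, raising the larger coordinate increases $\phi_A$ and fixes $v$, while raising the smaller one gives a derivative at most $v(2\phi_A-2)\le0$. Hence $N^{-1}\sum_i\chi_A(\hat Z_i)$ lies between the two averages $N^{-1}\sum_i\chi_A(\lambda^{\pm1}Z^{(i)})$.

The sublevel sets of $\chi_A$ belong to $\mathcal U$. So the means of these two averages are within $2b(u)+2\varepsilon(1+\mathbb E|D|)$ of $\int\chi_A\,d\mu=1-\mu(A)/2$.

Moreover, $\phi_A$ has total variation at most 2. Thus $\chi_A$ is a signed mixture, of mass at most 4, of indicators of quadrants in the $(d,v)$-plane. The averages therefore fluctuate by $O_P(N^{-1/2})$, uniformly in $A$ and in the underlying law. Finally,
$$\tilde\mu(A)=2-2\,\frac{\sum_i\chi_A(\hat Z_i)}{\sum_i\chi_\emptyset(\hat Z_i)},$$
so $\|\tilde\mu-\mu\|=O_P(k_n^{-1/2})$. $\square$

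### Auxiliary results

The first estimate expands a curve in triangular functions, as in the work of Leighton, Shor and Coffman. We then compare the process with one that has an independent Brownian motion for each triangle.

**Proposition 7** *Let $\nu$ be a probability law on $[0,1]$ and $L\ge1$. Let $\hat\psi:[0,1]\to[0,1]$ be a random continuous nondecreasing function, which may depend on the sample. Suppose that $\mathbb E[\hat\psi(y)-\hat\psi(x)]\le L(y-x)$ for $x<y$. Then, for a universal constant $K$,*
$$\mathbb P\big[|\mathbb G_k(\hat\psi)|>KL\,\Phi_k(\nu)\big]\le1/2 .$$

*Proof:* *Step 1: a tree.* Consider the dyadic subintervals of $[0,1]$, half-open except at 1. Put $\rho_I=\nu(I)/|I|$. The intervals with $k|I|\nu(I)\ge1$ form a finite tree $\mathcal T$ with root $[0,1]$. Let $n_*$ be its size. The children of its members that are not in $\mathcal T$ form a partition $\mathcal J$ of $[0,1]$ into $n_*+1$ intervals. Put
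$$S=\sum_{I\in\mathcal T}\rho_I^{2/3}\mathbf 1_I,\qquad\Psi=\int S^{3/4}\in[1,\Phi_k(\nu)].$$
For $x\in I\in\mathcal T$ we have $|I|^{-1}\le\sqrt{k\rho_I}\le\sqrt k\,S(x)^{3/4}$. Summing a geometric series,
$$n_*=\int\sum_{I\in\mathcal T}|I|^{-1}\mathbf 1_I\le2\sqrt k\,\Psi. \tag{7.8}$$

For $I\in\mathcal T$ define
$$\lambda_I=\Big(\sum_{J\supseteq I}\rho_J^{2/3}\Big)^{3/4},\qquad\alpha_I=\rho_I^{1/3}\lambda_I^{-2/3},\qquad\kappa_I=|I|\rho_I^{2/3}\lambda_I^{-1/3}.$$
Then
$$|I|\lambda_I\alpha_I^2=\kappa_I,\qquad|I|\nu(I)\alpha_I=\kappa_I^2,\qquad\sum_{I\in\mathcal T}\kappa_I\le\tfrac43\Psi. \tag{7.9}$$
The last bound follows by comparing the sum along each branch with $\int_0^{S(x)}t^{-1/4}dt$.

*Step 2: coefficients.* For a continuous nondecreasing $\psi:[0,1]\to[0,1]$, let $s_I\ge0$ be its mean slope on $I$. Let $s_I+a_I$ and $s_I-a_I$ be its mean slopes on the left and right halves of $I$. Its piecewise linear interpolant on $\mathcal J$ is
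$$\bar\psi(x)=\psi(0)+s_{[0,1]}\,x+\sum_{I\in\mathcal T}a_I\operatorname{dist}(x,\mathbb R\setminus I).$$
Put $e_I=a_I^2(1+s_I)^{-3/2}$. The binomial series gives
$$\sqrt{1+s_I}-\tfrac12\big(\sqrt{1+s_I+a_I}+\sqrt{1+s_I-a_I}\big)\ge e_I/8.$$
Telescoping, we obtain $\sum_{I\in\mathcal T,\,I\subseteq J}|I|e_I\le8|J|\sqrt{1+s_J}$. For $\hat\psi$, the right side has expectation at most $12L|J|$.

Let $\Delta_J$ be the increment of $\lambda$ from the parent of $J$ to $J$, starting from zero above the root. Then $\lambda_I=\sum_{J\supseteq I}\Delta_J$ and $\sum_J\Delta_J|J|=\Psi$. Hence
$$\mathbb E\sum_{I\in\mathcal T}|I|\lambda_Ie_I\le12L\Psi.$$

Put $z_I=a_I/\alpha_I$. Young's inequality gives $|z|^{4/5}\le z^2(1+s)^{-3/2}+1+s$. With (7.9), this yields $\mathbb E\sum\kappa_I|z_I|^{4/5}\le15L\Psi$. By Markov's inequality, with probability at least $3/4$, $\hat\psi$ belongs to the deterministic class $\mathcal C$ defined by
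$$\sum_{I\in\mathcal T}\kappa_I|z_I|^{4/5}\le120L\Psi,\qquad\sum_{I\in\mathcal T\cup\mathcal J}s_I\le24Ln_* .$$

*Step 3: a dominating Gaussian process.* With independent two-sided Brownian motions $B,B',B_I$, put
$$\xi_\psi=B(\psi(0))+B'(s_{[0,1]})+\sum_{I\in\mathcal T}\kappa_IB_I(z_I).$$
The term indexed by $I$ contributes $|I|\nu(I)\,|a_I-a_I'|$ to $\mathbb E(\xi_\psi-\xi_{\psi'})^2$, by (7.9). The triangle inequality therefore gives
$$\int|\bar\psi-\bar\psi'|\,d\nu\le\mathbb E(\xi_\psi-\xi_{\psi'})^2.$$
Since $4/5>1/2$, the constant $c_0=\mathbb E\sup_z(B(z)-|z|^{4/5})$ is finite. Consequently
$$\mathbb E\sup_{\psi\in\mathcal C}\xi_\psi\le2+120L\Psi+c_0\sum\kappa_I\lesssim L\Psi. \tag{7.10}$$

*Step 4: brackets.* Divide $\mathcal C$ into cells according to the integers $r_I=\lfloor s_I\rfloor$ and $l_I=\lfloor\psi(\inf I)/|I|\rfloor$, for $I\in\mathcal T\cup\mathcal J$. There are at most $2^{27Ln_*}$ choices of $(r_I)$. The root has $l_I\in\{0,1\}$, and a child $J$ of $I$ satisfies $0\le l_J-2l_I\le2r_I+3$. So the logarithm of the number of cells is $\lesssim Ln_*$.

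For $\psi$ in a given cell, both $\psi$ and $\bar\psi$ lie between the step functions defined on $J\in\mathcal J$ by
$$\psi^-=l_J|J|,\qquad\psi^+=\min\{1,(l_J+r_J+2)|J|\}.$$
Since $|J|\nu(J)<1/k$, we have $\int(\psi^+-\psi^-)\,d\nu\le\varepsilon:=28Ln_*/k$.

Choose a representative $\psi_c$ in each cell. Throughout that cell,
$$|\mathbb G_k(\psi)|\le|\mathbb G_k(\bar\psi_c)|+|\mathbb G_k(\psi^+)-\mathbb G_k(\psi^-)|+2\sqrt k\,\varepsilon .$$
By Theorem D and (7.10), the maximum of the first term over the cells has expectation $\lesssim L\Psi+Ln_*/\sqrt k$. By Bernstein's inequality and a union bound, that of the second is $\lesssim\sqrt{\varepsilon Ln_*}+Ln_*/\sqrt k$. By (7.8), all three contributions are $\lesssim L\Psi$. Markov's inequality completes the proof. $\square$

The lower bound develops the construction by successive triangles of Shor (1986). For a singular law, a slope constraint spread evenly over the scales is not sharp. We let each perturbation vary only where the potential is not too large. The local quantiles used for this come from Frazier and Jawerth (1990), Section 5.

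**Proposition 8** *For every probability law $\nu$ on $[0,1]$ and every $k\ge1$,*
$$\sqrt k\,\Phi_k(\nu)\lesssim Q(k\nu)+\sqrt k .$$

*Proof:* Put $\Lambda=k\nu$. Fix $\omega\in[0,1)$ and consider the grid of intervals $\omega+8^{-l}[i,i+1)$, with $l\ge0$ and $i\in\mathbb Z$. Let $I^\circ$ be the middle half of $I$, which is a union of four children. Put $\rho_I=\Lambda(I^\circ)/|I|$.

Call $I$ *heavy* if $|I|\Lambda(I^\circ)\ge1$. There are finitely many heavy intervals, say $n_*$, and all lie in $[-1,2]$. Put
$$S_\omega=\sum_{I\text{ heavy}}\rho_I^{2/3}\mathbf 1_I,\qquad\Psi_\omega=\int S_\omega^{3/4}.$$
As in (7.8), $n_*\le2\Psi_\omega$. We first prove that $Q(\Lambda)\gtrsim\Psi_\omega$.

*Step 1: amplitudes.* For heavy $I$, let $m_I$ be the least $m$ such that $|J\cap\{S_\omega>m\}|\le|J|/16$ for all grid intervals $J\supseteq I$. Then $m_I\ge\rho_I^{2/3}$. Put
$$a_I=\tfrac1{60}\,\rho_I^{1/3}m_I^{-1/2}\le\tfrac1{60}.$$
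If $J\subset I^\circ$ is heavy, then $m_J\ge m_I$ and $\rho_J\le\rho_I|I|/|J|$. Therefore
$$a_J|J|\le a_I|I|\,(|J|/|I|)^{2/3}. \tag{7.11}$$

*Step 2: a family of curves.* Attach a sign $\epsilon_I$ to each heavy interval. We define functions $t_I$ in order of decreasing length. Let $p_I=\sum_{J\supsetneq I}\epsilon_Ja_Jt_J$, the sum being over heavy intervals, and let
$$F_I=\{x\in I:\ S_\omega(x)\le m_I,\ |p_I'(x)|\le1/10\}.$$

Call $I$ *active* if $|I\setminus F_I|\le|I|/8$. In that case, take the leftmost subsets of $F_I$ of measure $|I|/8$ in the first and in the last quarter of $I$. Let $t_I$ vanish outside $I$ and have derivative $1$ on the first subset, $-1$ on the second, and $0$ elsewhere. Then $0\le t_I\le|I|/8$, and $t_I=|I|/8$ on $I^\circ$. If $I$ is not active, put $t_I=0$. In both cases $t_I$ depends only on the signs of the strict ancestors of $I$.

At a given point, the accumulated derivative stops changing once its modulus exceeds $1/10$. It therefore never exceeds $1/5$. Let $\phi_0$ be the function $(x+2)/5$ truncated to $[0,1]$. Then, for all signs,
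$$\phi_\epsilon=\phi_0+\sum_I\epsilon_Ia_It_I\in\mathcal H .$$

Now let the signs be independent and fair, and independent of $\Pi$. By orthogonality, for $x\in I$,
$$\mathbb E\,p_I'(x)^2\le\frac1{3600}\sum_{\substack{J\ni x\text{ heavy}\\ m_J\ge S_\omega(x)}}\frac{\rho_J^{2/3}}{m_J}\le\frac1{3600}.$$
If $I$ is not active, then $|p_I'|>1/10$ on more than a sixteenth of $I$. By Markov's inequality this has probability at most $1600/3600$. So each heavy interval is active with probability at least $1/2$.

*Step 3: the gain from one sign.* Fix the signs of the ancestors of $I$, and suppose that $I$ is active. By (7.11), the descendants of $I$ move $\phi_\epsilon$ on $I^\circ$ by at most
$$\frac{a_I|I|}8\sum_{l\ge1}4^{-l}=\frac{a_I|I|}{24}.$$
Consider the region
$$\Gamma_I=\{(x,v):\ x\in I^\circ,\ |v-\phi_0(x)-p_I(x)|<a_I|I|/12\}.$$
Whatever the remaining signs, it lies below the graph of $\phi_\epsilon$ if $\epsilon_I=1$, and above it if $\epsilon_I=-1$. Its intensity is $y_I=a_I|I|\Lambda(I^\circ)/6$.

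List the heavy intervals as $I_1,\dots,I_{n_*}$, by decreasing length. Let $M_i$ be the maximum of $\tilde\Pi(\phi_\epsilon)$ over the last $n_*-i$ signs. Let $M_i^\pm$ be its values when the $i$-th sign is $\pm1$. Then
$$M_{i-1}=\tfrac12(M_i^++M_i^-)+\tfrac12|M_i^+-M_i^-|,\qquad\mathbb EM_{n_*}=0.$$
Given earlier signs that make $I_i$ active, $M_i^+-M_i^-$ equals $\Pi(\Gamma_{I_i})$ plus a function of $\Pi$ outside $\Gamma_{I_i}$. These two terms are independent.

If $P,P'$ are independent Poisson variables of mean $y$, then $P-P'$ has second moment $2y$ and fourth moment $2y+12y^2$. Hölder's inequality gives
$$\inf_c\mathbb E|P-c|\ge\tfrac12\mathbb E|P-P'|\ge\frac y{\sqrt{1+6y}}.$$
Taking expectations and summing over $i$, we obtain
$$Q(\Lambda)\ge\mathbb EM_0\gtrsim\sum_{I\text{ heavy}}\min(y_I,\sqrt{y_I}). \tag{7.12}$$

*Step 4: summing the gains.* Let $m^*(x)$ be the largest $m_I$ over heavy $I\ni x$, or zero if there is none. The set $\{m^*>t\}$ is covered by the maximal grid intervals in which $\{S_\omega>t\}$ has density greater than $1/16$. These intervals are disjoint, so $|\{m^*>t\}|\le16\,|\{S_\omega>t\}|$. Hence $\int(m^*)^{3/4}\le16\Psi_\omega$.

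By Hölder's inequality on $\{S_\omega>0\}$,
$$\Psi_\omega\le\Big(\int S_\omega\,(m^*)^{-1/4}\Big)^{3/4}(16\Psi_\omega)^{1/4}.$$
Since $\sqrt{y_I}=|I|\rho_I^{2/3}m_I^{-1/4}/\sqrt{360}$, it follows that $\sum\sqrt{y_I}\ge c_1\Psi_\omega$ for a universal $c_1\in(0,1)$.

For $0<\delta\le1$ we have $\min(y,\sqrt y)\ge\delta(\sqrt y-\delta)$. Take $\delta=c_1/4$ and use $n_*\le2\Psi_\omega$. Then (7.12) gives $Q(\Lambda)\gtrsim\Psi_\omega$.

*Step 5: averaging over the grid.* Let $\omega$ be uniform on $[0,1)$. Let $w_j(x)$ be the $j$-th term of $k^{2/3}W_k\nu(x)$. For $j\ge3$, let $I$ be the grid interval containing $x$ whose length lies in $[2^{3-j},2^{5-j}]$. Let $\zeta_j$ be the indicator that $[x-2^{-j},x+2^{-j}]\subset I^\circ$. Then $\mathbb E\zeta_j\ge1/4$.

If $\zeta_jw_j(x)>0$, then $I$ is heavy and $\rho_I^{2/3}\gtrsim w_j(x)$. Each $I$ serves at most three indices $j$. Therefore, with sums over $j\ge3$ and wherever $\sum w_j>0$,
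$$\mathbb E\,S_\omega(x)^{3/4}\gtrsim\mathbb E\Big(\sum\zeta_jw_j\Big)^{3/4}\ge\frac{\mathbb E\sum\zeta_jw_j}{(\sum w_j)^{1/4}}\ge\frac14\Big(\sum w_j\Big)^{3/4}.$$
Integrate in $x$. The omitted indices $j\le2$ contribute $O(\sqrt k)$ to $\sqrt k\,\Phi_k(\nu)$, and the proposition follows. $\square$

### Results quoted in the proofs

**Theorem C** (Strassen (1965), Theorem 11) *Let $\alpha,\alpha'$ be probability laws on $[0,\infty)^2$ with $\alpha(A)\le\alpha'(A)+b$ for all $A\in\mathcal U$. Then they have a coupling $(Z,Z')$ with $\mathbb P[Z\le Z']\ge1-b$.*

**Theorem D** (Talagrand (2005), Theorems 1.2.7 and 2.1.1) *Let $A_1,\dots,A_M$ be measurable sets, and let $(\xi_i)$ be a centred Gaussian vector with $\mu(A_i\triangle A_j)\le\mathbb E(\xi_i-\xi_j)^2$. Then*
$$\mathbb E\max_i|\mathbb G_k(A_i)|\lesssim1+\mathbb E\max_i\xi_i+k^{-1/2}\log M .$$

To obtain this form, apply Bernstein's inequality and chain with two distances: the canonical distance of $\xi$, and $k^{-1/2}\mathbf 1\{i\ne j\}$. The majorizing measure theorem bounds the $\gamma_2$-functional of the first by a multiple of $\mathbb E\max\xi_i$. The $\gamma_1$-functional of the second is $\lesssim k^{-1/2}\log M$.

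**Theorem E** (Talagrand's concentration inequality; see Massart (2000)) *Let $T$ be the supremum of $|\mathbb G_k|$ over a countable class of sets of mass at most $\sigma^2$. For a universal $K$ and all $x>0$,*
$$\mathbb P\big[T>2\,\mathbb ET+K(\sigma\sqrt x+x/\sqrt k)\big]\le e^{-x}.$$

## References

Blum, J. R. (1955). On the convergence of empiric distribution functions. *Ann. Math. Statist.* **26**.

Coffman, E. G. and Shor, P. W. (1991). A simple proof of the $O(\sqrt n\log^{3/4}n)$ upright matching bound. *SIAM J. Discrete Math.* **4**.

DeHardt, J. (1970). A necessary condition for Glivenko–Cantelli convergence in $E_n$. *Ann. Math. Statist.* **41**.

Di Bernardino, E., Maume-Deschamps, V. and Prieur, C. Estimating bivariate tail. Preprint.

Drees, H. and de Haan, L. (2015). Estimating failure probabilities. *Bernoulli* **21**.

Dudley, R. M. (1982). Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. *Z. Wahrsch. Verw. Gebiete* **61**.

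Frazier, M. and Jawerth, B. (1990). A discrete transform and decompositions of distribution spaces. *J. Funct. Anal.* **93**.

Giné, E. and Zinn, J. (1984). Some limit theorems for empirical processes. *Ann. Probab.* **12**.

Han, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.* **49**; arXiv:1905.12823.

Hedberg, L. I. and Wolff, T. H. (1983). Thin sets in nonlinear potential theory. *Ann. Inst. Fourier* **33**.

Juri, A. and Wüthrich, M. V. (2003). Tail dependence from a distributional point of view. *Extremes* **6**.

Leighton, T. and Shor, P. W. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* **9**.

Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.* **28**.

Otto, F., Palmieri, M. and Wagner, C. (2025). On minimizing curves in a Brownian potential. arXiv:2503.12471.

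Ramos, A. and Ledford, A. (2009). A new class of models for bivariate joint tails. *J. R. Stat. Soc. B* **71**.

Rhee, W. T. and Talagrand, M. (1988). Exact bounds for the stochastic upward matching problem. *Trans. Amer. Math. Soc.* **307**.

Shor, P. W. (1986). The average-case analysis of some on-line algorithms for bin packing. *Combinatorica* **6**.

Smith, R. L. (1987). Estimating tails of probability distributions. *Ann. Statist.* **15**.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36**.

Talagrand, M. (1988). Donsker classes of sets. *Probab. Theory Related Fields* **78**.

Talagrand, M. (2005). *The Generic Chaining.* Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Wright, F. T. (1981). The empirical discrepancy over lower layers and a related law of large numbers. *Ann. Probab.* **9**.
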